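# Dimension-free δ-barriers for hidden convex constraints

Claude

*Autonomous unpublished manuscript*

A δ-barrier, introduced by Babier, Chan, Diamant, and Mahmood, is a barrier whose domain contains a hidden feasible set and extends at most a distance δ beyond it. We determine how far this tolerance can reduce the self-concordance parameter, whose worst-case value for exact barriers is the dimension $n$. For every compact convex set of Rademacher width $R$, we construct a self-concordant δ-barrier with parameter $O(1+R^2/\delta^2)$, and we show that the worst-case order is exactly $\min\{n,1+R^2/\delta^2\}$. In particular, parameter $O(1+\delta^{-2})$ suffices for every closed convex subset of the probability simplex, in any dimension. When the known convex relaxation is closed under permuting coordinates and shrinking them towards zero, the worst-case parameter equals the sparsity needed to approximate its points, up to constant factors in the parameter and in δ. These results concern the existence of barriers rather than the cost of evaluating or learning them.

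# 1. Introduction

Suppose that a planner minimizes the same linear objective over many feasible sets, each of which is hidden inside one known relaxation. Babier et al. (2018) propose to handle such problems by an interior point method (IPM) with a learned barrier. A learned barrier does not locate the boundary exactly, so they allow its domain to extend a distance δ past the feasible set. They call it a δ-barrier and show that the resulting error in the optimal value is proportional to δ.

Their analysis deliberately leaves aside the efficiency of the IPM. In the classical theory, efficiency is governed by the self-concordance parameter $\nu$ of the barrier, since $O(\sqrt\nu)$ Newton steps halve the bound on the optimality gap. Every convex body in $\mathbb R^n$ has a barrier with $\nu=n$, and no polytope has a better one. However, the lower bound for polytopes examines points arbitrarily close to a vertex, and a δ-barrier need not reproduce the vertices.

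In this paper, we ask how much a δ-barrier can gain from this freedom. We find that the dimension can be replaced by the squared ratio of the Rademacher width of the relaxation to δ, and that no better bound holds in these terms.

## 1.1. Motivating application

A later version of Babier et al. (2018) studies portfolios that must satisfy an investor's hidden preferences. Long-only portfolios of $n$ assets form a simplex, on which an exact barrier has parameter at least $n-1$. We show that if the preferences are convex, then there is a δ-barrier with parameter $O(1+\delta^{-2})$, however many assets and constraints there are.

Their original application is radiation therapy, where a decision assigns a dose to each voxel. If the relaxation lets each of $n$ doses vary freely in an interval, the conclusion is the opposite. Some convex feasible set then needs a parameter of order $n$, even when the permitted root-mean-square error is one eighth of the length of the interval.

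## 1.2. Contribution

All feasible sets and relaxations in this paper are compact and convex. We prove the following results.

1. Every set of Rademacher width $R$ has a self-concordant δ-barrier with parameter $O(1+R^2/\delta^2)$ (Theorem 1). This is the main result. The construction smooths the support function repeatedly, and each round replaces a bound on its third derivative by the fourth root of that bound. The errors of the rounds are summable, so no logarithmic factor is lost.
2. The order $\min\{n,1+R^2/\delta^2\}$ is optimal for all $n$, $R$, and δ (Theorem 2 and Corollary 1).
3. For relaxations that are closed under permuting and shrinking coordinates, we characterize the worst-case parameter at every tolerance by sparse approximation, up to constant factors in the parameter and the tolerance (Theorem 3).
4. For each relaxation that is centrally symmetric or closed under shrinking coordinates, Theorem 1 is tight at some tolerance, up to a power of $\log(2n)$ (Theorem 4).

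The constant in Theorem 1 is universal but very large. We therefore also give a closed-form construction that achieves the constant 2 when the Gaussian width is used instead (Proposition 1).

# 2. Background and related work

Our question belongs to the theory of self-concordant barriers, while the proofs draw on the smoothing of convex functions. We review these two areas in turn.

## 2.1. Interior point methods

Nesterov and Nemirovskii (1994) construct a barrier with parameter $O(n)$ for every convex body and prove the lower bound $n$ for polytopes. Bubeck and Eldan (2019) obtain $(1+o(1))n$ with the entropic barrier. The sharp value $n$ is attained by both the universal barrier (Lee and Yue 2021) and the entropic barrier (Chewi 2021). Beyond polytopes, Bubeck et al. (2018) prove nearly linear lower bounds for symmetric barriers on $\ell_p$ balls with fixed $p\ne2$.

These results prescribe the domain exactly, and applying the upper bounds to a δ-neighborhood still gives $n$. We are not aware of an earlier bound on the barrier parameter in terms of a width and a Euclidean tolerance.

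## 2.2. Smoothing convex functions

Convolution with random noise is a standard smoothing method (Duchi et al. 2012). For a support function, its error is the corresponding width of the set, as in the analysis of online learning by Abernethy et al. (2014). Compactly supported product kernels give Euclidean derivative bounds that are independent of the dimension (e.g., Loginov et al. 2026). We place such a convolution between an infimal and a supremal convolution, the two operations used by Lasry and Lions (1986). Our induction hypothesis combines self-concordance with the variant studied by Bach (2010). The step from a self-concordant function to a barrier for its level set is known (Nesterov 2018, Section 5.1).

Our lower bound rests on an obstruction found by Nemirovskii and Semenov (1973): in high dimension, a Lipschitz function may be far from every function with a slowly varying Hessian. We quantify it by Lindeberg's replacement method. Koehler and Sohn (2026) also combine that method with self-concordant barriers, in order to prove universality for ellipsoid fitting.

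# 3. Self-concordant δ-barriers

We fix notation in Section 3.1 and define the optimal parameter in Section 3.2. In Section 3.3, we reduce the construction of a δ-barrier to a smoothing problem.

## 3.1. Notation

We write $|x|$ for the Euclidean norm and $|x|_H=(x^{\mathsf T}Hx)^{1/2}$ for a positive semidefinite matrix $H$. The distance from $x$ to a set is $d(x,\mathcal X)$, and $\mathcal N_\delta(\mathcal X)=\{x\mid d(x,\mathcal X)<\delta\}$. For a random variable, $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The letter $C$ denotes a universal constant that may change between lines, and $\asymp$ denotes equality up to universal constant factors.

Let $h_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\theta^{\mathsf T}x$. The Rademacher and Gaussian widths of $\mathcal X$ are
$$
\mathfrak R(\mathcal X)=\mathbb E\,h_{\mathcal X}(\sigma),\qquad \mathfrak G(\mathcal X)=\mathbb E\,h_{\mathcal X}(\gamma),
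$$
where $\sigma$ is uniform on $\{-1,1\}^n$ and $\gamma$ is standard Gaussian. Jensen's inequality gives $\mathfrak R\le\sqrt{\pi/2}\,\mathfrak G$. For the probability simplex, $\mathfrak R\le1$ while $\mathfrak G\asymp\sqrt{\log n}$.

## 3.2. Problem setup

Let $\mathcal K$ be non-empty, bounded, open, and convex. A *$\nu$-self-concordant barrier* on $\mathcal K$ is a convex $C^3$ function $F$ that tends to infinity at the boundary and satisfies, at every point and in every direction $v$,
$$
|D^3F[v,v,v]|\le2\,(D^2F[v,v])^{3/2},\qquad (DF[v])^2\le\nu\,D^2F[v,v].
$$
We use three standard facts. The first two are in Nesterov and Nemirovskii (1994, Sections 2.3 and 5.1), and the third is due to Lee and Yue (2021).

- **(F1)** We have $\nu\ge1$, and $\nabla F(x)^{\mathsf T}(y-x)\le\nu$ for all $x\in\mathcal K$ and $y\in\operatorname{cl}(\mathcal K)$.
- **(F2)** Being a $\nu$-self-concordant barrier is preserved by affine changes of variables and by restriction to an affine subspace that meets $\mathcal K$. For a linear map $\pi$, the function $y\mapsto\min\{F(x)\mid\pi x=y\}$ is a $\nu$-self-concordant barrier on $\pi\mathcal K$.
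- **(F3)** Every such $\mathcal K\subset\mathbb R^n$ has an $n$-self-concordant barrier.

Throughout, $\mathcal P\subset\mathbb R^n$ is the known relaxation and $\mathcal X\subseteq\mathcal P$ is the feasible set of one instance. Both are non-empty, compact, and convex.

**Definition 1.** For $\delta>0$, let $\nu_\delta(\mathcal X)$ be the infimum of the parameters of self-concordant barriers whose domain satisfies $\mathcal X\subset\mathcal K\subseteq\mathcal N_\delta(\mathcal X)$. The worst-case parameter of the relaxation is
$$
\bar\nu_\delta(\mathcal P)=\sup_{\mathcal X\subseteq\mathcal P}\nu_\delta(\mathcal X).
$$

Given such a barrier, set $B=\exp(\min F-F-1)$ on $\mathcal K$ and $B=0$ elsewhere. Then $B$ is a δ-barrier in the sense of Babier et al. (2018, Definition 1). Let $f$ be linear with $|\nabla f|=1$, let $x^*$ minimize $f$ on $\mathcal X$, and let $x^\lambda$ minimize $f-\lambda\log B$. By (F1) and the inclusion $\mathcal K\subseteq\mathcal N_\delta(\mathcal X)$,
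$$
f(x^\lambda)-\nu\lambda\le f(x^*)<f(x^\lambda)+\delta.
$$
This is their $(\delta,\epsilon)$-optimality guarantee with $\epsilon=\nu\lambda$.

**Remark 1.** Babier et al. (2018) also allow non-convex feasible sets. Our upper bounds then apply to the convex hull, which has the same widths and the same optimal value for a linear objective.

## 3.3. From smoothing to barriers

To obtain a δ-barrier, it suffices to approximate $h_{\mathcal X}+\frac12|\cdot|^2$ uniformly by a self-concordant function. The calculation below is the level-set argument of Nesterov (2018).

**Lemma 1.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be $C^3$ with positive definite Hessian. Suppose that, for some $\kappa,\alpha\ge0$ and all $\theta,v$,*
$$
|D^3\Phi(\theta)[v,v,v]|\le2\kappa\,(D^2\Phi(\theta)[v,v])^{3/2},\qquad 0\le\Phi(\theta)-h_{\mathcal X}(\theta)-\tfrac12|\theta|^2\le\alpha. \tag{1}
$$
*Then for every $\beta>\alpha$, there is a $(1+\kappa^2\beta)$-self-concordant barrier whose domain satisfies*
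$$
\mathcal N_{\sqrt{2(\beta-\alpha)}}(\mathcal X)\subseteq\mathcal K\subseteq\mathcal N_{\sqrt{2\beta}}(\mathcal X).
$$

*Proof of Lemma 1.* Since $\Phi$ grows quadratically, $\nabla\Phi$ is a diffeomorphism of $\mathbb R^n$. At $x=\nabla\Phi(\theta)$, the second and third derivatives of the conjugate $\Phi^*$ in direction $v$ are $D^2\Phi(\theta)[v',v']$ and $-D^3\Phi(\theta)[v',v',v']$, where $v'=\nabla^2\Phi(\theta)^{-1}v$. Thus $\Phi^*$ also satisfies the first inequality in (1).

The conjugate of $h_{\mathcal X}+\frac12|\cdot|^2$ is $\frac12d(\cdot,\mathcal X)^2$. Hence $g=\Phi^*+\alpha$ satisfies
$$
\tfrac12d(x,\mathcal X)^2\le g(x)\le\tfrac12d(x,\mathcal X)^2+\alpha,
$$
and $\mathcal K=\{g<\beta\}$ satisfies the required inclusions.

Let $\phi=-\log(\beta-g)$. Fix a point of $\mathcal K$ and a direction $v\neq0$, and put $r=Dg[v]/(\beta-g)$ and $w=(D^2g[v,v]/(\beta-g))^{1/2}$. Since $0<\beta-g\le\beta$,
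$$
D\phi[v]=r,\qquad D^2\phi[v,v]=r^2+w^2,\qquad |D^3\phi[v,v,v]|\le2|r|^3+3|r|w^2+2\kappa\sqrt\beta\,w^3.
$$
Scale $v$ so that $r^2+w^2=1$. The last bound becomes $2\big(|r|(1+w^2/2)+\kappa\sqrt\beta\,w^3\big)$, and
$$
r^2(1+w^2/2)^2+w^6=1-\tfrac34w^4(1-w^2)\le1.
$$
By the Cauchy–Schwarz inequality, $|D^3\phi[v,v,v]|\le2\sqrt\nu$ with $\nu=1+\kappa^2\beta$. Therefore $\nu\phi$ is a $\nu$-self-concordant barrier on $\mathcal K$. ∎

A first choice of $\Phi$ is obtained by replacing the uniform measure in the entropic barrier with a measure that has Gaussian tails.

**Proposition 1.** *For every non-empty compact convex $\mathcal X$ and every $\delta>0$, we have $\nu_\delta(\mathcal X)\le1+2\,\mathfrak G(\mathcal X)^2/\delta^2$.*

*Proof of Proposition 1.* Define
$$
\Phi(\theta)=\log\Big((2\pi)^{-n/2}\int_{\mathbb R^n}\exp\big(\theta^{\mathsf T}y-\tfrac12d(y,\mathcal X)^2\big)\,dy\Big).
$$
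Its second and third directional derivatives are central moments of a non-degenerate log-concave random variable. Every centered log-concave $Y$ satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ (Bubeck and Eldan 2019), so we may take $\kappa=1$. The substitution $y=\theta+\gamma$ gives
$$
\Phi(\theta)=\tfrac12|\theta|^2+\log\mathbb E\exp\max_{x\in\mathcal X}\big(\theta^{\mathsf T}x+\gamma^{\mathsf T}x-\tfrac12|x|^2\big).
$$
Fixing an $x$ that attains $h_{\mathcal X}(\theta)$ shows that the second term is at least $h_{\mathcal X}(\theta)$. It is at most $h_{\mathcal X}(\theta)+\mathfrak G(\mathcal X)$, by the following bound on the Wills functional (McMullen 1991, Vitale 1996):
$$
\log\mathbb E\exp\max_{x\in\mathcal X}\big(\gamma^{\mathsf T}x-\tfrac12|x|^2\big)\le\mathfrak G(\mathcal X).
$$
Thus (1) holds with $\alpha=\mathfrak G(\mathcal X)$.

Now take $t>2\mathfrak G(\mathcal X)/\delta^2$, and apply this construction and Lemma 1 to $t\mathcal X$ with $\beta=t^2\delta^2/2$. Rescaling by $1/t$ gives $\nu_\delta(\mathcal X)\le1+t^2\delta^2/2$. Let $t$ decrease to $2\mathfrak G(\mathcal X)/\delta^2$. ∎

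On the simplex, Proposition 1 gives $O(1+\delta^{-2}\log n)$. The logarithm comes from the largest coordinate of the Gaussian vector. To remove it, we turn to bounded noise.

# 4. A δ-barrier controlled by the Rademacher width

We now state the main result, whose proof occupies the rest of this section.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every non-empty compact convex $\mathcal X\subset\mathbb R^n$ and every $\delta>0$, there is a self-concordant barrier with*
$$
\nu\le1+C\,\frac{\mathfrak R(\mathcal X)^2}{\delta^2},\qquad \mathcal N_{2\delta/3}(\mathcal X)\subseteq\mathcal K\subseteq\mathcal N_\delta(\mathcal X).
$$
*In particular, $\bar\nu_\delta(\mathcal P)\le1+C\,\mathfrak R(\mathcal P)^2/\delta^2$.*

## 4.1. Overview of the construction

We improve an approximation of $h_{\mathcal X}$ over a sequence of rounds and measure progress as follows.

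**Definition 2.** A function $G:\mathbb R^n\to\mathbb R$ is *admissible* if it is convex and $C^3$ and its gradient takes values in $\mathcal X$. It is *$(L,\eta)$-regular* if at every point, with $A=\nabla^2G$,
$$
|D^3G[a,b,c]|\le\big(L|a|+\eta|a|_{A+I}\big)\,|b|_{A+I}\,|c|_{A+I}\qquad\text{for all }a,b,c\in\mathbb R^n.
$$

If $G$ is $(L,\eta)$-regular, then $G+\frac12|\cdot|^2$ satisfies the first inequality in (1) with $\kappa=(L+\eta)/2$. Our aim is to make both $L$ and $\eta$ universal constants.

Let $\xi\in[-1,1]^n$ have independent coordinates with density proportional to $(1-t^2)^{240}$. Given an admissible $G$ and parameters $\Lambda\ge1$ and $0<s\le1$, one round has three steps.

1. Form the Moreau envelope $M(z)=\min_\theta\{G(\theta)+\frac\Lambda2|z-\theta|^2\}$.
2. Average it to obtain $\tilde M(z)=\mathbb E\,M(z+s\xi)$.
3. Invert the envelope to obtain $\tilde G(\theta)=\max_z\{\tilde M(z)-\frac\Lambda2|z-\theta|^2\}$.

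The first step caps the curvature at $\Lambda$. This limits the influence of rare points of high curvature on the average, so the second step can smooth the directions of curvature below $\Lambda$. In the other directions, $L|a|$ is already small relative to $|a|_{A+I}$ when $\Lambda$ is large. The main task is to show that averaging preserves this advantage.

## 4.2. The envelope and the noise

The first lemma collects standard identities. We include barriers in its statement for use in Section 5.

**Lemma 2.** *Let $G$ be admissible or a self-concordant barrier. Let $M$ be its Moreau envelope and $p(z)$ the minimizer in Step 1. Put $A=\nabla^2G(p(z))$ and $J=\Lambda(A+\Lambda I)^{-1}$. Then $M$ is $C^3$, $Dp(z)=J$, and*
$$
\nabla M(z)=\nabla G(p(z))=\Lambda(z-p(z)),\qquad \nabla^2M(z)=\Lambda(I-J),
$$
$$
D^3M(z)[a,b,c]=D^3G(p(z))[Ja,Jb,Jc]. \tag{2}
$$
*Moreover, $G(\theta)=\max_z\{M(z)-\frac\Lambda2|z-\theta|^2\}$ on the domain of $G$.*

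*Proof of Lemma 2.* The minimizer exists and is unique, and $p$ is the inverse of $\theta\mapsto\theta+\nabla G(\theta)/\Lambda$. Thus $p$ is $C^2$ with derivative $J$, which gives the formulas for $\nabla M$ and $\nabla^2M$. Differentiating $\Lambda I-\Lambda^2(A+\Lambda I)^{-1}$ gives (2). Finally, $M(z)\le G(\theta)+\frac\Lambda2|z-\theta|^2$, with equality when $\theta=p(z)$. ∎

**Lemma 3.** *The vector $\xi$ has the following properties.*

1. $\mathbb E\,h_{\mathcal X}(\xi)\le\mathfrak R(\mathcal X)$.
2. *If $Y:\mathbb R^n\to(0,\infty)$ and $\log Y$ is 1-Lipschitz, then $\|Y(\xi)\|_{L^6}\le e^3\|Y(\xi)\|_{L^2}$.*
3. *Let $S_v=480\sum_iv_i\xi_i/(1-\xi_i^2)$. Then $\|S_v\|_{L^{240}}\le C|v|$, and $\mathbb E\,D\varphi(\xi)[v]=\mathbb E[S_v\varphi(\xi)]$ for every $C^1$ function $\varphi$ on $\mathbb R^n$.*

*Proof of Lemma 3.* Given $\xi$, draw independent signs $\sigma_i$ with means $\xi_i$. Unconditionally, $\sigma$ is uniform on $\{-1,1\}^n$, so Statement 1 follows from Jensen's inequality.

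Each $\xi_i$ has a density $e^{-\omega}$ on $(-1,1)$ with $\omega''\ge1$. It is therefore distributed as a 1-Lipschitz function of a standard normal variable (Caffarelli 2000). For 1-Lipschitz $\psi$, Gaussian concentration gives $\mathbb Ee^{\lambda(\psi(\xi)-\mathbb E\psi(\xi))}\le e^{\lambda^2/2}$ (Ledoux 2001). Taking $\psi=\log Y$ and $\lambda=6$ gives $\|Y\|_{L^6}\le e^3e^{\mathbb E\log Y}\le e^3\|Y\|_{L^2}$.

The variables $\xi_i/(1-\xi_i^2)$ are independent, identically distributed, and symmetric, with a finite moment of order 240. Khintchine's inequality followed by Minkowski's inequality gives the bound on $S_v$. The identity is integration by parts, since the density vanishes on the boundary of the cube. ∎

**Lemma 4.** *If $G$ is admissible, then $\tilde G$ is admissible, its Moreau envelope is $\tilde M$, and*
$$
G\le\tilde G\le G+s\,\mathfrak R(\mathcal X).
$$

*Proof of Lemma 4.* Write $J_\xi$ for the matrix $J$ at $z+s\xi$, and let $\tilde J=\mathbb EJ_\xi$. By Lemma 2, $\nabla\tilde M(z)\in\mathcal X$ and $\nabla^2\tilde M(z)=\Lambda(I-\tilde J)$, where $0\prec\tilde J\preceq I$.

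The objective in Step 3 is therefore strictly concave. It tends to $-\infty$ at infinity because $\tilde M$ is Lipschitz. Its unique maximizer solves $\theta=z-\nabla\tilde M(z)/\Lambda$, so the map $z\mapsto\theta$ is a $C^2$ diffeomorphism with derivative $\tilde J$. Consequently,
$$
\nabla\tilde G(\theta)=\nabla\tilde M(z)\in\mathcal X,\qquad\nabla^2\tilde G(\theta)=\Lambda(\tilde J^{-1}-I)\succeq0,
$$
and $\tilde G$ is admissible. The inequality $\tilde M(z)\le\tilde G(\theta)+\frac\Lambda2|z-\theta|^2$ holds for all pairs, with equality for corresponding pairs. Thus $\tilde M$ is the envelope of $\tilde G$.

Jensen's inequality gives $M\le\tilde M$. Since $\nabla M\in\mathcal X$, we also have $M(z+s\xi)\le M(z)+s\,h_{\mathcal X}(\xi)$, so $\tilde M\le M+s\,\mathfrak R(\mathcal X)$ by Lemma 3. The last statement of Lemma 2 transfers both inequalities to $G$ and $\tilde G$. ∎

## 4.3. Improvement in one round

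**Proposition 2.** *There is a universal constant $C_0\ge1$ with the following property. Let $L,\Lambda\ge1$ and $0<s\le1$. If $G$ is admissible and $(L,\Lambda^{-1/2})$-regular, then $\tilde G$ is*
$$
\big(C_0\,s^{-1}\Lambda^{1/240},\ \ C_0\,L^{5/2}\Lambda^{-1/4}\big)\text{-regular}.
$$

*Proof of Proposition 2.* Fix $\theta$ and let $z$ be the maximizer in Step 3. Write
$$
\tilde A=\nabla^2\tilde G(\theta),\qquad T=D^3\tilde G(\theta),\qquad A_\xi=\nabla^2G(p(z+s\xi)).
$$
As in Lemma 4, $J_\xi=\Lambda(A_\xi+\Lambda I)^{-1}$ has mean $\tilde J=\Lambda(\tilde A+\Lambda I)^{-1}$. For any vector $a$, define
$$
v_a=\tilde J^{-1}a,\qquad a_\xi=J_\xi v_a,\qquad U_a=|a_\xi|_{A_\xi+I},\qquad V_a=|a_\xi|_{A_\xi+\Lambda I}.
$$
Then $\mathbb Ea_\xi=a$ and $U_a\le V_a$. Applying (2) first to $\tilde G$ and then to $G$ gives
$$
T[a,b,c]=\mathbb E\,D^3M(z+s\xi)[v_a,v_b,v_c]=\mathbb E\,D^3G(p(z+s\xi))[a_\xi,b_\xi,c_\xi]. \tag{3}
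$$

*Second moments.* Since $V_a^2=\Lambda v_a^{\mathsf T}J_\xi v_a$, we have $\mathbb EV_a^2=\Lambda a^{\mathsf T}\tilde J^{-1}a$. Furthermore, $U_a^2=V_a^2-(\Lambda-1)|a_\xi|^2$ and $\mathbb E|a_\xi|^2\ge|a|^2$. Therefore,
$$
\|V_a\|_{L^2}=|a|_{\tilde A+\Lambda I},\qquad \|U_a\|_{L^2}\le|a|_{\tilde A+I}. \tag{4}
$$

*Sixth moments.* We claim that
$$
\|V_a\|_{L^6}\le e^3L\,|a|_{\tilde A+\Lambda I}. \tag{5}
$$
Assume $a\ne0$. For $y\in\mathbb R^n$, let $A$ and $J$ be the matrices of Lemma 2 at $y$, and set
$$
w=(A+L^2\Lambda I)^{-1}v_a,\qquad Q(y)=v_a^{\mathsf T}w=|w|^2_{A+L^2\Lambda I}.
$$
Differentiation gives $DQ(y)[u]=-D^3G(p(y))[w,w,Ju]$. We also have
$$
L|w|\le\Lambda^{-1/2}\sqrt Q,\qquad |w|_{A+I}\le\sqrt Q,\qquad |Ju|_{A+I}^2\le\Lambda u^{\mathsf T}Ju\le\Lambda|u|^2.
$$
The regularity of $G$ now gives $|DQ(y)[u]|\le2Q(y)|u|$. Since $s\le1$, the function $\xi\mapsto\log\sqrt{Q(z+s\xi)}$ is 1-Lipschitz.

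Next, $V_a^2=\Lambda^2v_a^{\mathsf T}(A_\xi+\Lambda I)^{-1}v_a$, and $A_\xi+\Lambda I\preceq A_\xi+L^2\Lambda I\preceq L^2(A_\xi+\Lambda I)$. Hence
$$
\Lambda\sqrt{Q(z+s\xi)}\le V_a\le L\Lambda\sqrt{Q(z+s\xi)}.
$$
Statement 2 of Lemma 3 gives $\|V_a\|_{L^6}\le e^3L\|V_a\|_{L^2}$, which is (5).

*Directions of high curvature.* Call a vector *high* if it lies in the span of the eigenvectors of $\tilde A$ with eigenvalue greater than $\Lambda$, and *low* if it is orthogonal to that span. For arbitrary $a,b,c$,
$$
\begin{aligned}
|T[a,b,c]|&\le2L\Lambda^{-1/2}\,\mathbb E\big[V_a\,V_b^{1/2}\,U_b^{1/2}\,U_c\big]\\
&\le2L\Lambda^{-1/2}\,\|V_a\|_{L^6}\,\|V_b\|_{L^6}^{1/2}\,\|U_b\|_{L^2}^{1/2}\,\|U_c\|_{L^2}\\
&\le CL^{5/2}\Lambda^{-1/4}\,|a|_{\tilde A+\Lambda I}\,|b|_{\tilde A+I}\,|c|_{\tilde A+I}.
\end{aligned}
$$
The first line uses (3), the regularity of $G$, and the bounds $L|a_\xi|+\Lambda^{-1/2}U_a\le2L\Lambda^{-1/2}V_a$ and $U_b\le V_b$. The second is Hölder's inequality with $\frac16+\frac1{12}+\frac14+\frac12=1$. The third uses (4), (5), and $|b|_{\tilde A+\Lambda I}\le\Lambda^{1/2}|b|_{\tilde A+I}$.

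If $a$ is high, then $|a|_{\tilde A+\Lambda I}\le\sqrt2\,|a|_{\tilde A+I}$. Since $T$ is symmetric, whenever at least one argument is high we obtain
$$
|T[a,b,c]|\le CL^{5/2}\Lambda^{-1/4}\,|a|_{\tilde A+I}\,|b|_{\tilde A+I}\,|c|_{\tilde A+I}. \tag{6}
$$

*Directions of low curvature.* Suppose that $a,b,c$ are all low. Since $v_a=(I+\tilde A/\Lambda)a$, we have $|v_a|\le2|a|$, and likewise for $b$ and $c$. Let $Y_b=D^2M(z+s\xi)[v_b,v_b]$. By Lemma 2,
$$
0\le Y_b\le4\Lambda|b|^2,\qquad \mathbb EY_b=b^{\mathsf T}\tilde A(I+\tilde A/\Lambda)b\le2|b|_{\tilde A}^2.
$$
It follows that
$$
\|Y_b\|_{L^{240/239}}\le\|Y_b\|_{L^\infty}^{1/240}\,(\mathbb EY_b)^{239/240}\le4\Lambda^{1/240}|b|^2_{\tilde A+I},
$$
and likewise for $Y_c$. By (3) and Statement 3 of Lemma 3,
$$
T[a,b,c]=s^{-1}\,\mathbb E\big[S_{v_a}\,D^2M(z+s\xi)[v_b,v_c]\big].
$$
Convexity gives $|D^2M(z+s\xi)[v_b,v_c]|\le\sqrt{Y_bY_c}$. Hölder's inequality then yields
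$$
|T[a,b,c]|\le Cs^{-1}\Lambda^{1/240}\,|a|\,|b|_{\tilde A+I}\,|c|_{\tilde A+I}. \tag{7}
$$

*Combining the bounds.* Split each vector into its high and low parts, as in $a=a^++a^-$. Passing to either part increases neither $|\cdot|$ nor $|\cdot|_{\tilde A+I}$. We have
$$
T[a,b,c]=T[a^+,b,c]+T[a^-,b^+,c]+T[a^-,b^-,c^+]+T[a^-,b^-,c^-].
$$
Apply (6) to the first three terms and (7) to the last. ∎

## 4.4. Iterating the rounds

The first constant in Proposition 2 does not involve $L$, and the second is small when $\Lambda$ is a large power of $L$. This allows us to repeat the round until $L$ is a universal constant.

*Proof of Theorem 1.* Write $R=\mathfrak R(\mathcal X)$. If $R=0$, then $\mathcal X$ is a single point $x_0$, and $-\log(\delta^2-|x-x_0|^2)$ has parameter 1. Assume $R>0$, and let $L_*=\max\{2^{10},C_0^{20}\}$.

Begin with $G_0(\theta)=\mathbb E\,h_{\mathcal X}(\theta+\xi)$. This function is admissible, and $h_{\mathcal X}\le G_0\le h_{\mathcal X}+R$ by Jensen's inequality and Lemma 3. Its third derivatives are bounded, since they are convolutions of the bounded gradient of $h_{\mathcal X}$ with second derivatives of the density of $\xi$. Hence $G_0$ is $(L_0,L_0^{-12})$-regular for some finite $L_0\ge L_*$, which may depend on $n$ and $\mathcal X$.

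Suppose that $G_j$ is admissible and $(L_j,L_j^{-12})$-regular, with $L_j\ge L_*$. Obtain $G_{j+1}$ by one round with
$$
\Lambda_j=L_j^{24},\qquad s_j=L_j^{-1/10}.
$$
By Proposition 2, $G_{j+1}$ is $(C_0L_j^{1/5},C_0L_j^{-7/2})$-regular. Since $C_0\le L_j^{1/20}$, it is $(L_{j+1},L_{j+1}^{-12})$-regular with $L_{j+1}=L_j^{1/4}$.

Stop at the first index $m$ with $L_m<L_*$. Then $G_m$ is $(L_*,1)$-regular. We have $s_{m-1}\le1/2$ and $s_{j-1}=s_j^4$, so
$$
\sum_{j<m}s_j\le\sum_{i\ge0}2^{-4^i}<1.
$$
By Lemma 4, $h_{\mathcal X}\le G_m\le h_{\mathcal X}+2R$. Thus $\Phi=G_m+\frac12|\cdot|^2$ satisfies (1) with $\kappa=L_*$ and $\alpha=2R$.

Finally, apply this construction to $t\mathcal X$ with $t=8R/\delta^2$, so that $\alpha=2tR=t^2\delta^2/4$. Use Lemma 1 with $\beta=t^2\delta^2/2=32R^2/\delta^2$, and rescale by $1/t$. The resulting barrier has parameter $1+32L_*^2R^2/\delta^2$, and its domain lies between $\mathcal N_{\delta/\sqrt2}(\mathcal X)$ and $\mathcal N_\delta(\mathcal X)$. ∎

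The dimension affects the number of rounds through $L_0$. It does not affect the bound on their total error, because the early rounds use very little noise.

# 5. Optimality of the barrier parameter

We next show that cubes inside the relaxation prevent further improvement. A *$k$-cube* is an isometric copy of $[0,\ell]^k$ for some $\ell>0$, and its *diagonal* is $\ell\sqrt k$.

**Theorem 2.** *Suppose that $\mathcal P$, or an orthogonal projection of $\mathcal P$, contains a $k$-cube with diagonal at least $8\delta$. Then $\bar\nu_\delta(\mathcal P)\ge2^{-19}k$.*

*Proof of Theorem 2.* Let $\pi$ be the projection and $\mathcal Q$ the cube, and take $\mathcal X=\mathcal P\cap\pi^{-1}(\mathcal Q)$. Consider a barrier with parameter $\nu$ as in Definition 1. Using (F2), minimize it over the fibers of $\pi$, restrict it to the affine hull of $\mathcal Q$, and rescale. We obtain a $\nu$-self-concordant barrier $F$ on a domain $\mathcal K\subset\mathbb R^k$ with
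$$
\mathcal Q=[-t,t]^k\subset\mathcal K\subseteq\mathcal N_{t\sqrt k/4}(\mathcal Q),\qquad t=1/8.
$$
Let $M$ be the Moreau envelope of $F$ with $\Lambda=1$. In Lemma 2, $JAJ=A(A+I)^{-2}\preceq I/4$. Self-concordance and (2) give
$$
|D^3M[v,v,v]|\le\tfrac14|v|^3. \tag{8}
$$

We compare $M$ with the squared distance to $\mathcal K$ by a standard estimate (cf. Pfrommer et al. 2024, Theorem 4.3). Let $p=p(z)$ and let $q$ be the nearest point to $z$ in $\operatorname{cl}(\mathcal K)$. By (F1), $(z-p)^{\mathsf T}(q-p)\le\nu$. Optimality of $q$ gives $(q-z)^{\mathsf T}(q-p)\le0$. Adding these yields $|q-p|^2\le\nu$. Since $q-p$ is the gradient of $M-\frac12d(\cdot,\mathcal K)^2$ at $z$, this function is $\sqrt\nu$-Lipschitz.

Let $Y$ be uniform on $\{-t,t\}^k$. Independently, let $Z$ have independent coordinates that equal $2t$ and $-2t$ with probability $1/8$ each, and equal 0 otherwise. The coordinates of both vectors have mean 0 and variance $t^2$. Replace the coordinates of $Y$ by those of $Z$ one at a time, and expand $M$ to second order about the point where the current coordinate is zero. The expected Taylor polynomials agree, so (8) gives
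$$
|\mathbb EM(Z)-\mathbb EM(Y)|\le\frac{k}{24}(t^3+2t^3)=\frac{kt^2}{64}.
$$

On the other hand, $d(Y,\mathcal K)=0$, while
$$
\|d(Z,\mathcal K)\|_{L^2}\ge\|d(Z,\mathcal Q)\|_{L^2}-\frac{t\sqrt k}{4}=\frac{t\sqrt k}{4}.
$$
Since $\mathbb E|Z-Y|\le t\sqrt{2k}$, the Lipschitz bound implies
$$
\frac{kt^2}{32}\le\frac12\,\mathbb E\,d(Z,\mathcal K)^2\le\frac{kt^2}{64}+t\sqrt{2k\nu}.
$$
Rearranging gives $\nu\ge2^{-19}k$. ∎

**Remark 2.** Babier et al. (2018) assume that the feasible set has an interior and lies in $\operatorname{int}(\mathcal P)$. To meet this assumption for a full-dimensional $\mathcal P$, replace $\mathcal X$ by $(1-\varepsilon)\mathcal X+\varepsilon\mathcal B$, where $\mathcal B\subset\operatorname{int}(\mathcal P)$ is a closed ball. Its projection contains a translate of $(1-\varepsilon)\mathcal Q$ and lies within $O(\varepsilon)$ of that translate. If the diagonal strictly exceeds $8\delta$, the same proof applies for small $\varepsilon$.

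**Corollary 1.** *For all $n\ge1$ and $R,\delta>0$, the supremum over non-empty compact convex sets satisfies*
$$
\sup\{\nu_\delta(\mathcal X)\mid\mathcal X\subset\mathbb R^n,\ \mathfrak R(\mathcal X)\le R\}\asymp\min\{n,\ 1+R^2/\delta^2\}.
$$

*Proof of Corollary 1.* The upper bound follows from Theorem 1 and (F3). For the lower bound, let $k=\min\{n,\lfloor R^2/(16\delta^2)\rfloor\}$. If $k=0$, use $\nu\ge1$. Otherwise, a coordinate $k$-cube with diagonal $8\delta$ has Rademacher width $4\delta\sqrt k\le R$, and Theorem 2 applies to it. ∎

# 6. Barrier parameters for a given relaxation

Corollary 1 takes the worst case over all relaxations of a given width. We now consider individual relaxations.

## 6.1. Sparse approximation

Call $\mathcal P$ *solid* if $x\in\mathcal P$ implies $(t_1x_1,\dots,t_nx_n)\in\mathcal P$ for all $t\in[0,1]^n$. Packing polytopes and $\ell_p$ balls are solid. Let $k_\delta(\mathcal P)$ be the least integer $k\ge1$ such that every point of $\mathcal P$ is at distance at most δ from a vector with at most $k$ non-zero entries.

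**Theorem 3.** *Let $\mathcal P$ be compact, convex, solid, and invariant under coordinate permutations. For every $\delta>0$,*
$$
2^{-21}\,k_{12\delta}(\mathcal P)\le\bar\nu_\delta(\mathcal P)\le C\,k_{\delta/3}(\mathcal P).
$$
*The lower bound does not require permutation invariance.*

*Proof of Theorem 3.* For the upper bound, put $\tau=\delta/3$ and $k=k_\tau(\mathcal P)$. If $2k>n$, use (F3). Otherwise, take $x\in\mathcal P$ and let $x'$ retain its $k$ entries of largest magnitude. Then $x'\in\mathcal P$ and $|x-x'|\le\tau$.

Let $\mu$ be the sum of the positive entries of $x'$. Average the positive part of $x'$ over all permutations of $2k$ coordinates that include its support. The result lies in $\mathcal P$ and has $2k$ entries equal to $\mu/(2k)$. Its distance to the vectors with at most $k$ non-zero entries is $\mu/(2\sqrt k)$, so $\mu\le2\tau\sqrt k$. The same argument for the negative part gives $\|x'\|_1\le4\tau\sqrt k$.

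For $\mathcal X\subseteq\mathcal P$, define the compact convex set
$$
\mathcal X'=\{y\mid d(y,\mathcal X)\le\tau,\ \|y\|_1\le4\tau\sqrt k\}.
$$
Every point of $\mathcal X$ is within $\tau$ of $\mathcal X'$, and $\mathfrak R(\mathcal X')\le4\tau\sqrt k$. Apply Theorem 1 to $\mathcal X'$ with tolerance $2\tau$. The parameter is at most $Ck$, and
$$
\mathcal X\subset\mathcal N_{4\tau/3}(\mathcal X')\subseteq\mathcal K\subseteq\mathcal N_{2\tau}(\mathcal X')\subseteq\mathcal N_\delta(\mathcal X).
$$

For the lower bound, put $\tau=12\delta$ and $k=k_\tau(\mathcal P)-1$. We may assume $k\ge1$, since $\nu\ge1$. There is an $x\in\mathcal P$ whose entries outside the largest $k$ have squared norm greater than $\tau^2$. We find $m\ge k/2$ disjoint blocks of coordinates, on each of which $x$ has norm at least $\tau/\sqrt k$.

If the $k$ largest entries all have magnitude at least $\tau/\sqrt k$, take them as singletons. Otherwise, every remaining entry has square less than $\tau^2/k$. Group these entries greedily into blocks of squared norm in $[\tau^2/k,2\tau^2/k)$, leaving a remainder of squared norm less than $\tau^2/k$. Then $2m+1>k$, as required.

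The restrictions of $x$ to the blocks are orthogonal. By solidity, $\mathcal P$ contains all their combinations with coefficients in $[0,1]$. It therefore contains an $m$-cube with side $\tau/\sqrt k$ and diagonal at least $\tau/\sqrt2>8\delta$. Since $m\ge k_\tau(\mathcal P)/4$, Theorem 2 completes the proof. ∎

For these relaxations, sparsity plays the role that dimension plays for exact barriers. There is no factor of $\log(n/k)$ for the choice of the support.

## 6.2. Relaxations without permutation symmetry

For a relaxation with more than one point, let
$$
\Gamma(\mathcal P)=\sup_{0<\delta\le\operatorname{diam}(\mathcal P)}\delta\sqrt{\bar\nu_\delta(\mathcal P)}.
$$
This is the best constant in a bound of the form $\bar\nu_\delta(\mathcal P)\le\Gamma^2/\delta^2$ over that range. The following result is proved in EC.1.

**Theorem 4.** *Let $\mathcal P\subset\mathbb R^n$ be compact and convex, with more than one point. Then $\Gamma(\mathcal P)\le C\,\mathfrak R(\mathcal P)$. Conversely:*

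1. *If $\mathcal P$ is solid, then $\mathfrak R(\mathcal P)\le C\log(2n)\,\Gamma(\mathcal P)$.*
2. *If $\mathcal P=-\mathcal P$, then $\mathfrak R(\mathcal P)\le C\log^2(2n)\,\Gamma(\mathcal P)$.*

## 6.3. Examples

Table 1 lists the worst-case parameter for five relaxations. Distances between matrices use the Frobenius norm.

**Table 1.** Orders of $\bar\nu_\delta(\mathcal P)$. The constants are universal, except that they depend on $p$ in the third row.

| Relaxation $\mathcal P$ | Tolerance | Order of $\bar\nu_\delta(\mathcal P)$ |
|---|---|---|
| Box $[0,1]^n$ | $\delta\le\sqrt n/8$ | $n$ |
| Probability simplex in $\mathbb R^n$ | $\delta\le1$ | $\min\{n,\delta^{-2}\}$ |
| Unit $\ell_p$ ball, $1\le p<2$ | $\delta\le1$ | $\min\{n,\delta^{-2p/(2-p)}\}$ |
| Doubly substochastic $m\times m$ matrices | $\delta\le\sqrt m/8$ | $\min\{m^2,m^2/\delta^2\}$ |
| Unit nuclear-norm ball of $m\times m$ matrices | $\delta\le1/4$ | $\min\{m^2,m/\delta^2\}$ |

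The dimension bounds in the table come from (F3). The other upper bounds in the second, fourth, and fifth rows follow from Theorem 1, since the Rademacher widths are at most $1$, $m$, and $C\sqrt m$. The last of these is the standard bound on the expected operator norm of a random sign matrix. The third row follows from Theorem 3, since the entries outside the largest $k$ have squared norm at most $k^{-(2-p)/p}$.

The lower bounds follow from $\nu\ge1$ and Theorem 2. The box is itself a cube. In the other cases, take the largest of the following cubes whose diagonal is at least $8\delta$:

- For $k<n$, a coordinate projection of the simplex contains $[0,1/k]^k$.
- For $k\le n$, the $\ell_p$ ball contains $[0,k^{-1/p}]^k$.
- For $j\le m$, matrices supported on $j$ cyclic diagonals, with entries in $[0,1/j]$, are doubly substochastic. They form an $mj$-cube with diagonal $\sqrt{m/j}$.
- For $j\le m$, matrices supported on $j$ columns, with Frobenius norm at most $j^{-1/2}$, lie in the nuclear-norm ball. They include an $mj$-cube with diagonal $2j^{-1/2}$.

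# 7. Conclusion

The tolerance of a δ-barrier was introduced to absorb the error of a learned classifier. For convex feasible sets, it can also reduce the self-concordance parameter from $n$ to $O(1+R^2/\delta^2)$, and this reduction is optimal in the worst case. Whether it occurs depends on the relaxation. A budget constraint on non-negative decisions removes the dependence on dimension, whereas bounds on individual coordinates do not, even at a tolerance proportional to the diameter.

We do not show that our barriers can be evaluated efficiently or learned from labelled decisions. Likewise, our lower bounds concern the barrier parameter and do not limit the number of steps taken by every IPM. It also remains open to characterize $\bar\nu_\delta(\mathcal P)$ at every tolerance for an arbitrary relaxation.

# Electronic Companion

## EC.1. Proof of the comparison with the Rademacher width (Theorem 4)

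We use two classical results about a convex body $\mathcal Q=-\mathcal Q$ in $\mathbb R^m$ and its polar $\mathcal Q^\circ$. Both appear in Artstein-Avidan et al. (2015, Chapters 6 and 7).

- **The $MM^*$ estimate** (Figiel, Tomczak-Jaegermann, and Pisier). There is a positive definite matrix $T$ with $\mathfrak G(T\mathcal Q)\,\mathfrak G(T^{-1}\mathcal Q^\circ)\le Cm\log(2m)$.
- **The low $M^*$ estimate** (Milman). There is a subspace $\mathcal H$ of dimension at least $m/2$ such that every $x\in\mathcal Q\cap\mathcal H$ satisfies $|x|\le C\,\mathfrak G(\mathcal Q)/\sqrt m$.

We also use the fact that a linear contraction does not increase the Gaussian width, which follows from the Sudakov–Fernique inequality.

*Proof of Theorem 4.* For $x,y\in\mathcal P$, Khintchine's inequality gives
$$
\mathfrak R(\mathcal P)\ge\tfrac12\,\mathbb E|\sigma^{\mathsf T}(x-y)|\ge|x-y|/C.
$$
Thus $\operatorname{diam}(\mathcal P)\le C\,\mathfrak R(\mathcal P)$, and Theorem 1 gives the upper bound on $\Gamma=\Gamma(\mathcal P)$.

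For the converses, suppose that an orthogonal projection of $\mathcal P$ contains a $k$-cube with diagonal $D$. Theorem 2 with $\delta=D/8$ gives
$$
D\sqrt k\le C\,\Gamma. \tag{EC.1}
$$
The same bound holds for a $k$-dimensional ball of diameter $D$, since it contains such a cube.

Suppose that $\mathcal P$ is solid, and let $x_{(k)}$ be the $k$-th largest magnitude among the entries of $x\in\mathcal P$. If $x_{(k)}>0$, then $\mathcal P$ contains a $k$-cube with side $x_{(k)}$, so $x_{(k)}\le C\Gamma/k$ by (EC.1). Summing over $k$ gives
$$
\mathfrak R(\mathcal P)\le\max_{x\in\mathcal P}\|x\|_1\le C\,\Gamma\log(2n).
$$

Now suppose that $\mathcal P=-\mathcal P$. Let $\mathcal Q$ be a non-zero orthogonal projection of $\mathcal P$, regarded as a convex body in its linear span of dimension $m$. Choose $T$ as in the $MM^*$ estimate, and scale it so that its $\lceil m/2\rceil$-th largest eigenvalue is 1. Let $\mathcal E_+$ and $\mathcal E_-$ be spanned by the eigenvectors with eigenvalues at least 1 and at most 1, respectively. Both have dimension at least $m/2$. Let $\pi_\pm$ be the orthogonal projections onto them. Since $\pi_+T^{-1}$ and $\pi_-T$ are contractions,
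$$
\mathfrak G(\pi_+\mathcal Q)\le\mathfrak G(T\mathcal Q),\qquad \mathfrak G(\mathcal Q^\circ\cap\mathcal E_-)\le\mathfrak G(\pi_-\mathcal Q^\circ)\le b:=\mathfrak G(T^{-1}\mathcal Q^\circ).
$$

Apply the low $M^*$ estimate to $\mathcal Q^\circ\cap\mathcal E_-$. It gives a subspace $\mathcal H$ of dimension at least $m/4$ such that $\mathcal Q^\circ\cap\mathcal H$ has radius at most $Cb/\sqrt m$. By polarity, the projection of $\mathcal Q$ onto $\mathcal H$ contains a ball of radius $\sqrt m/(Cb)$. This is also an orthogonal projection of $\mathcal P$, so (EC.1) gives $m/b\le C\Gamma$. Hence
$$
\mathfrak G(\pi_+\mathcal Q)\le\frac{Cm\log(2m)}{b}\le C\,\Gamma\log(2n).
$$

Finally, $\mathfrak G(\mathcal Q)\le\mathfrak G(\pi_+\mathcal Q)+\mathfrak G((I-\pi_+)\mathcal Q)$, and the last set is an orthogonal projection of $\mathcal P$ of dimension at most $m/2$. Starting from $\mathcal Q=\mathcal P$, we reach dimension zero after at most $1+\log_2n$ repetitions. Therefore $\mathfrak G(\mathcal P)\le C\,\Gamma\log^2(2n)$, and the result follows from $\mathfrak R\le\sqrt{\pi/2}\,\mathfrak G$. ∎
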